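# KL exponents of $\ell_{2,0}$-norm and DC regularized factorizations with redundant columns for random matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $\ell_{2,0}$-norm and DC regularized factorizations at the local minimizers that reproduce the true matrix with $d$ more nonzero columns than its rank. Under a restricted isometry assumption, the KL exponent at these points is at most $3/4$. We show that randomly sampled entries behave differently. For a generic matrix of any fixed rank and every $d\ge3$, the exponent tends to $1$ in probability. This holds at every sampling rate bounded away from one for which the expected number of samples per column diverges. Under dense sampling, three is the exact threshold for the growth order, which equals $2$, $4$ and $6$ for $d=0,1,2$ and is unbounded for $d=3$. For a sparsely sampled rank-one matrix, one redundant column already drives the exponent to $1$.

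## 1 Introduction

Let $M\in\mathbb R^{m\times n}$, with $m\le n$, be a matrix of rank $r\ge1$. Matrix completion seeks $M$ from its entries on a set $\Omega$ through the loss
$$
f(X):=\tfrac12\|\mathcal P_\Omega(X-M)\|_F^2,
$$
where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We use the standard model in which each entry belongs to $\Omega$ independently with probability $q$. For factors $U\in\mathbb R^{m\times k}$, $V\in\mathbb R^{n\times k}$ and parameters $\nu,\mu>0$, write
$$
F_k(U,V):=\nu f(UV^\top)+\tfrac\mu4\|U^\top U-V^\top V\|_F^2 .
$$

When only an upper bound $\kappa$ on $r$ is known, Bi, Tao and Pan [2] proposed to minimize
$$
\Psi(U,V):=F_\kappa(U,V)+\tfrac12\big(\|U\|_{2,0}+\|V\|_{2,0}\big),
$$
where $\|\cdot\|_{2,0}$ counts nonzero columns. They also derived the DC (difference of convex) surrogates
$$
\Theta_\rho(U,V):=F_\kappa(U,V)+\tfrac12\sum_{j=1}^\kappa\big[\theta(\rho\|U_{\cdot j}\|)+\theta(\rho\|V_{\cdot j}\|)\big].
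$$
Related models and algorithms appear in [14, 20]. For $0\le d\le\kappa-r$, every point of
$$
\mathcal W_d:=\big\{(U,V)\mid UV^\top=M,\ U^\top U=V^\top V,\ \|U\|_{2,0}=r+d\big\}
$$
is a local minimizer of $\Psi$. We say that it has $d$ *redundant columns*. For sampling operators with a good restricted condition number, [2] establishes the Kurdyka–Łojasiewicz (KL) property of exponent $1/2$ on $\mathcal W_0$. It also shows by an example that redundant columns destroy this property.

For such operators the cost of redundancy is now understood. Josz and Ouyang [9] proved that the over-parametrized least squares loss has exponent $3/4$ under a restricted isometry. Elhishi, Roux and d'Aspremont [6] obtained this exponent assuming only injectivity on matrices of rank at most $2r+d$. Chen, Zhang and Zhang [5] found the corresponding rate of gradient descent in the presence of the balancing term. In this setting, many redundant columns give the same exponent as one.

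None of these results covers sampled entries, because one unobserved entry puts a rank-one matrix in the kernel of $\mathcal P_\Omega$. Yet the experiments in [2] use uniform sampling with $\kappa\ge20r$, and they lose linear convergence when redundant columns survive. Without redundancy, random completion has the same local behavior as sensing [18, 21]. It is therefore natural to ask: **does the exponent $3/4$ on $\mathcal W_d$ persist for a typical completion problem, and does the number of redundant columns matter?**

The main contribution of this work is to answer this question. Let $\alpha_d$ be the best KL exponent on $\mathcal W_d$, and let $\beta_d$ be the best growth order. For a generic $M$ of fixed rank, we prove that $\alpha_d\to1$ for all $d\ge3$ whenever $qm\to\infty$ and $q$ stays away from one (Theorem 4.1). This includes the near-optimal sampling rates of completion theory. For a constant sampling rate and $\log n=o(m)$, Theorems 4.1 and 4.2 give the following values with high probability.

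| | $d=0$ | $d=1$ | $d=2$ | fixed $d\ge3$ |
|---|---|---|---|---|
| growth order $\beta_d$ | $2$ | $4$ | $6$ | $\ge m^{c}$ |
| KL exponent $\alpha_d$ | $1/2$ | $3/4$ | $\ge5/6$ | $\ge1-m^{-c}$ |

Some density is necessary for $\alpha_1=3/4$. For a sparsely sampled rank-one matrix we prove that $\alpha_1\to1$ (Theorem 4.3).

It is to be expected that *designed* instances can be very degenerate. Repeated squaring produces large Łojasiewicz exponents [11], and von Staudt's constructions encode polynomial equations as point–line incidences, as in Mnëv's universality theorem [15]. We use both ideas. Tanigawa [19] showed that positive semidefinite completion has unbounded singularity degree in the worst case. Chen, Sun and Zhang [4] gave a general error bound for rank-constrained affine sets and asked for conditions under which it improves. For random completion, Krahmer and Stöger [12] found an instability of the nuclear norm relaxation under adversarial noise.

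Here we choose neither the pattern, nor the data, nor the point at which the exponent is measured. Moreover, a sparse random pattern is locally tree-like and contains no copy of the incidence configurations we need. Our key step replaces each point and line by a large set of rows or columns, and shows that a sparsely observed block then acts as a fully observed one. To the best of our knowledge, this is the first result showing that the KL exponent of a typical low-rank recovery problem degenerates to $1$.

## 2 Notation and preliminaries

We write $X_{IJ}$ for a submatrix, $U_I$ for the rows of $U$ indexed by $I$, and $U_{\cdot j}$ for a column. The nuclear norm is $\|\cdot\|_*$, and $U^+$ is the pseudoinverse. A pair $W=(U,V)$ carries the Frobenius norm and is *balanced* if $U^\top U=V^\top V$. We view $\Omega$ as a bipartite graph on the rows and columns, and call $X$ a *completion* if $f(X)=0$.

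"With high probability" refers to $m\to\infty$, with $n$ and $q$ allowed to depend on $m$. In local estimates the instance is fixed, and constants may depend on it.

We often use the following fact. If $U^0,V^0$ have full column rank $k$, then every $X$ of rank at most $k$ near $U^0(V^0)^\top$ has a factorization near $(U^0,V^0)$ that is continuous in $X$:
$$
U=X\big((V^0)^\top\big)^+,\qquad V^\top=U^+X. \tag{1}
$$

### 2.1 KL exponent and growth order

**Definition 2.1** (see [1, 9]). Let $\bar x$ be a local minimizer of a lower semicontinuous function $\psi$ with limiting subdifferential $\partial\psi$. The function has *KL exponent* $\alpha\in[0,1)$ at $\bar x$ if, for some $c>0$,
$$
{\rm dist}(0,\partial\psi(x))\ge c\,(\psi(x)-\psi(\bar x))^\alpha
$$
whenever $x$ is near $\bar x$ and $\psi(x)-\psi(\bar x)$ is positive and small. It has *growth order* $\beta\ge1$ at $\bar x$ if, for some $c>0$ and all $x$ near $\bar x$,
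$$
\psi(x)-\psi(\bar x)\ge c\,{\rm dist}\big(x,[\psi\le\psi(\bar x)]\big)^\beta .
$$

KL exponent $\alpha$ implies growth order $1/(1-\alpha)$; see [9, Fact 2.5].

Fix a balanced factorization $M=\bar A\bar B^\top$ with $r$ columns. For $k=r+d$, put
$$
\bar W:=([\bar A\ \ 0],[\bar B\ \ 0]),\qquad \mathcal Z_k:=F_k^{-1}(0).
$$
Define $\alpha_d$ and $\beta_d$ as the infima of the KL exponents and growth orders of $F_k$ at $\bar W$. Appending a zero column to both factors changes neither $F_k$ nor the norm of its gradient. Hence
$$
\alpha_{d+1}\ge\alpha_d\ge1-1/\beta_d. \tag{2}
$$

For $\Theta_\rho$, we assume that $\theta$ is continuous and nondecreasing on $[0,\infty)$, with $\theta(0)=0$ and $\theta=1$ on some interval $[t_*,\infty)$. We also assume that, on some interval $(0,\varpi)$, it is $C^1$ with derivative bounded below by a positive constant. The surrogate used in the experiments of [2] has these properties.

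**Lemma 2.1.** *At every point of $\mathcal W_d$, the function $\Psi$ has the same KL exponents and growth orders as $F_{r+d}$ has at $\bar W$. If the nonzero columns of the point have norm greater than $t_*/\rho$, then $\Theta_\rho$ also has the same KL exponents there.*

**Proof.** A balanced factorization of $M$ satisfies $(UU^\top)^2=MM^\top$ and $(VV^\top)^2=M^\top M$. This determines the Gram matrix of the rows of $U$ and $V$. So the balanced factorizations of width $k$ differ by a common orthogonal right factor, which leaves $F_k$ invariant.

Fix a point of $\mathcal W_d$. For $W$ near it, let $W'$ consist of the $r+d$ column pairs that are nonzero at the fixed point. Suppose first that all other columns of $W$ vanish. Then both objectives equal $r+d+F_{r+d}(W')$, and their least subgradient norm is $\|\nabla F_{r+d}(W')\|$, because the penalties are separable.

If some other column is nonzero, then $\Psi(W)\ge r+d+\frac12$. Also, every subgradient of $\Theta_\rho$ is bounded away from zero in that column, since $\nabla F_\kappa(W)$ is small. Such points impose no restriction in Definition 2.1. ∎

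### 2.2 Balanced factorizations

The next lemma balances a pair without changing its product. Pad $U$ with zero rows to $\hat U\in\mathbb R^{n\times k}$, and set $\eta(W):=\min_Q\|\hat U-QV\|_F$ over orthogonal matrices $Q$. The function $\eta$ is $\sqrt2$-Lipschitz.

**Lemma 2.2.** *We have $\eta(W)^2\le\|U^\top U-V^\top V\|_*$. Moreover, some balanced pair with product $UV^\top$ lies within distance $\sqrt2\,\eta(W)$ of $W$.*

**Proof.** By the polar decomposition, a minimizer $Q$ can be chosen so that $P:=\hat U(QV)^\top$ is positive semidefinite. Then
$$
\eta^2=\|U\|_F^2+\|V\|_F^2-2\|UV^\top\|_*\le\|(U^\top U)^{1/2}-(V^\top V)^{1/2}\|_F^2 .
$$
The first claim follows from the Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$ [16].

Put $S=(\hat U+QV)/2$ and $T=(\hat U-QV)/2$. Since $P$ is symmetric, $P=SS^\top-TT^\top\succeq0$. Hence $T=SC$ for a matrix $C$ of spectral norm at most one. Let $\Gamma=S(I-CC^\top)^{1/2}$. Then $\Gamma\Gamma^\top=P$, so the padded rows of $\Gamma$ vanish. Since $(1-\sqrt{1-x})^2\le x$ on $[0,1]$, we have $\|S-\Gamma\|_F\le\|T\|_F=\eta/2$. The pair $(\Gamma,Q^\top\Gamma)$, with the padding removed, has the required properties. ∎

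### 2.3 Generic matrices and rigid blocks

We call $M$ *generic* if $M=AB^\top$, where the entries of $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$ are algebraically independent over $\mathbb Q$. This holds almost surely if the factors have a joint density. **From now on $M$ is generic.** In particular, all its $r\times r$ submatrices are nonsingular.

Let $A\in\mathbb R^{I\times s}$ and $B\in\mathbb R^{J\times s}$. The block $I\times J$ is *rigid* for $(A,B)$ if both matrices have rank $s$ and $\mathcal P_\Omega$ is injective on
$$
\mathcal T(A,B):=\{SB^\top+AT^\top\mid S\in\mathbb R^{I\times s},\ T\in\mathbb R^{J\times s}\}.
$$
This is the local completability condition of [10, 17]. The space $\mathcal T(A,B)$ depends only on the two column spaces, and it varies continuously at full-rank pairs. The following criterion adapts the rigid partition idea of [13].

**Lemma 2.3.** *Partition each of $I$ and $J$ into $s$ nonempty parts. Suppose that $\Omega$ induces a connected graph on each of the $s^2$ pairs of parts. Then $I\times J$ is rigid for every $(A,B)$ with algebraically independent entries.*

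**Proof.** Rigidity means that $A,B$ have rank $s$ and that $(S,T)\mapsto\mathcal P_\Omega(SB^\top+AT^\top)$ has its largest possible rank $s(|I|+|J|-s)$. This is the nonvanishing of an integer polynomial in $(A,B)$, so it suffices to find one rigid pair.

Let the rows of $A$ in the $a$-th part equal $e_a^\top$, and the rows of $B$ in the $b$-th part equal $e_b^\top$. On this pair of parts, the $(i,j)$ entry of $SB^\top+AT^\top$ is $S_{ib}+T_{ja}$. If it vanishes on a connected spanning graph, then $S_{ib}$ and $-T_{ja}$ all equal one constant. So it vanishes on the whole pair of parts. ∎

## 3 Configurations in the sampling set

### 3.1 Configurations of high order

**Definition 3.1.** A *configuration* in $\mathbb R^d$ consists of finite sets $\mathcal X,\mathcal Y$, a set $E\subseteq\mathcal X\times\mathcal Y$ of *incidences*, and vectors $p_x(t),l_y(t)\in\mathbb R^d$. The vectors are continuous in $t$ near $0$, and each family spans $\mathbb R^d$ at $t=0$. Put $Z_{xy}(t)=\langle p_x(t),l_y(t)\rangle$. The configuration has *order* $N\ge1$ if:

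(a) $Z_{xy}(t)=O(|t|^N)$ for all $(x,y)\in E$;

(b) there is a set $E^\circ$ of pairs with $|Z_{xy}(t)|=|t|$ such that every matrix of rank at most $d$ that is near $Z(0)$ and vanishes on $E$ also vanishes at some pair of $E^\circ$.

It is *tight* if, at $t=0$, every vector is nonzero and the vectors incident to it span its orthogonal complement.

**Lemma 3.1.** *For $d\ge1$ there is a configuration in $\mathbb R^d$ of order $d+1$ with $|\mathcal X|=|\mathcal Y|=d+1$.*

**Proof.** Let $Z(t)$ have $t$ on the diagonal, $1$ on the superdiagonal, $(-t)^{d+1}$ in the lower left corner, and zeros elsewhere. Its determinant is zero and $Z(0)$ has rank $d$, so (1) supplies the vectors. Let $E$ be the strictly lower triangle and $E^\circ$ the diagonal. Then (b) holds because a singular triangular matrix has a zero diagonal entry. ∎

From dimension three on, the order is unbounded. The construction iterates von Staudt's squaring.

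**Lemma 3.2.** *For $d\ge3$ and $L\ge1$ there is a tight configuration in $\mathbb R^d$ of order $2^L$ with $|\mathcal X|=|\mathcal Y|=3L+d+1$.*

**Proof.** First let $d=3$, and regard the vectors as points and lines of the projective plane. Put $t_i=t^{2^i}$. The points are
$$
\mathsf O=(0,0,1),\quad \mathsf H=(1,0,0),\quad \mathsf V=(0,1,0),\quad \mathsf K=(1,1,0),
$$
$$
\mathsf A_i=(t_i,t_i,1),\quad \mathsf B_i=(1,t_i,1),\quad \mathsf C_i=(t_i,t_{i+1},1)\qquad(0\le i<L).
$$
The lines and incidences are as follows, again for $0\le i<L$.

| line | incident points |
|---|---|
| $\mathsf w=(0,0,1)$ | $\mathsf H,\mathsf V,\mathsf K$ |
| $\mathsf d=(1,-1,0)$ | $\mathsf O,\mathsf K$, all $\mathsf A_i$ |
| $\mathsf e=(1,0,-1)$ | $\mathsf V$, all $\mathsf B_i$ |
| $\mathsf v_i=(1,0,-t_i)$ | $\mathsf V,\mathsf A_i,\mathsf C_i$ |
| $\mathsf s_i=(t_i,-1,0)$ | $\mathsf O,\mathsf B_i,\mathsf C_i$ |
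| $\mathsf h_i=(0,1,-t_i)$ | $\mathsf H,\mathsf A_i,\mathsf B_i$, and $\mathsf C_{i-1}$ if $i\ge1$ |
| $\mathsf h_L=(0,1,-t_L)$ | $\mathsf H,\mathsf C_{L-1},\mathsf O$ |

All listed inner products vanish identically except $\langle\mathsf O,\mathsf h_L\rangle=-t^{2^L}$. This gives (a).

At $t=0$, the first two points listed on each line are distinct. The points $\mathsf O,\mathsf H,\mathsf V,\mathsf K,\mathsf A_i,\mathsf B_i,\mathsf C_i$ lie respectively on the pairs of distinct lines
$$
(\mathsf d,\mathsf s_0),\ (\mathsf w,\mathsf h_0),\ (\mathsf w,\mathsf e),\ (\mathsf w,\mathsf d),\ (\mathsf d,\mathsf v_i),\ (\mathsf e,\mathsf s_i),\ (\mathsf v_i,\mathsf s_i).
$$
So the configuration is tight.

For (b), take $E^\circ=\{(\mathsf O,\mathsf h_0)\}$. By (1), a matrix as in (b) comes from points and lines near those at $t=0$ that satisfy all incidences exactly. In particular $\mathsf v_i\ne\mathsf d$, $\mathsf B_i\ne\mathsf H$ and $\mathsf O\in\mathsf h_L$. Suppose that $\mathsf O\in\mathsf h_{i+1}$. Both $\mathsf s_i$ and $\mathsf h_{i+1}$ then contain $\mathsf O$ and $\mathsf C_i$, which leaves two cases.

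**Case 1:** $\mathsf C_i=\mathsf O$. Then $\mathsf O$ and $\mathsf A_i$ both lie on $\mathsf v_i$ and $\mathsf d$. Hence $\mathsf O=\mathsf A_i\in\mathsf h_i$.

**Case 2:** $\mathsf s_i=\mathsf h_{i+1}$. Then $\mathsf h_i$ and $\mathsf h_{i+1}$ both contain $\mathsf B_i$ and $\mathsf H$. Hence they coincide, and $\mathsf O\in\mathsf h_i$.

By downward induction $\mathsf O\in\mathsf h_0$, which proves (b).

For $d>3$, add $e_4,\dots,e_d$ to both families and declare every new orthogonal pair incident. Tightness and (a) persist. A matrix as in (b) is now block diagonal, with a nonsingular block of size $d-3$. Its other block has rank at most three, so the preceding argument applies. ∎

### 3.2 Forcing embeddings

Given a configuration, adjoin an index $0$ to both $\mathcal X$ and $\mathcal Y$, with $p_0=l_0=0$. Let $\hat E$ consist of $E$ and all pairs that involve an index $0$.

An *embedding* in $\Omega$ consists of disjoint nonempty row sets $I_x$, disjoint nonempty column sets $J_y$, and vectors $a\in\mathbb R^m$, $b\in\mathbb R^n$ without zero entries, such that
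$$
|I_0|,|J_0|\ge r\qquad\text{and}\qquad\Omega\cap(I_x\times J_y)=\emptyset\ \text{ for }(x,y)\notin\hat E .
$$
Let $u(t)\in\mathbb R^{m\times d}$ have row $a_ip_x(t)^\top$ for $i\in I_x$, and zero rows elsewhere. Define $v(t)$ likewise from $b_jl_y(t)^\top$. For $\tau>0$, put
$$
W_\tau(t):=([\bar A\ \ \tau u(t)],[\bar B\ \ \tau v(t)]),\qquad X_\tau(t):=M+\tau^2u(t)v(t)^\top .
$$

**Definition 3.2.** The embedding is *forcing* if, for every $\tau>0$, each completion of rank at most $r+d$ sufficiently near $X_\tau(0)$ agrees with $M$ on every block $I_x\times J_y$ with $(x,y)\in\hat E$.

**Proposition 3.1.** *If a configuration of order $N$ in $\mathbb R^d$ has a forcing embedding, then $\beta_d\ge2N$.*

**Proof.** Fix $\tau$, and let $X$ be a completion of rank at most $k=r+d$ near $X_\tau(0)$. Choose $i_x\in I_x$ and $j_y\in J_y$ for $x,y\ne0$, and put $Y_{xy}=(X-M)_{i_xj_y}$.

Consider the submatrix of $X$ on these rows and columns together with $r$ rows of $I_0$ and $r$ columns of $J_0$. On the added rows and columns it agrees with $M$. Since $M$ has rank $r$, the Schur complement of the added $r\times r$ block is $Y$. Thus ${\rm rank}\,Y\le d$.

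The matrix with entries $Y_{xy}/(\tau^2a_{i_x}b_{j_y})$ is near $Z(0)$ and vanishes on $E$. By (b) it vanishes at a pair of $E^\circ$. Therefore
$$
\|X-X_\tau(t)\|_F\ge c|t|. \tag{3}
$$
For small $t$, inequality (3) also holds for completions that are not near $X_\tau(0)$. On the other hand, (a) gives $f(X_\tau(t))=O(|t|^{2N})$.

By Lemma 2.2, $X_\tau(t)$ has a balanced factorization $\widetilde W(t)$ within $O(\tau)$ of $\bar W$. The product map is locally Lipschitz and sends $\mathcal Z_k$ to completions of rank at most $k$. Hence
$$
{\rm dist}(\widetilde W(t),\mathcal Z_k)\ge c'|t|\qquad\text{and}\qquad F_k(\widetilde W(t))=O(|t|^{2N}).
$$
Since $\tau$ is arbitrarily small, no growth order below $2N$ holds at $\bar W$. ∎

An embedding is trivially forcing if all blocks of $\hat E$ are fully observed. The next proposition shows that, for a tight configuration, rigid blocks suffice. The rigidity needed is in rank $r+1$, whatever the value of $d$.

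**Proposition 3.2.** *Consider an embedding of a tight configuration. If $I_x\times J_y$ is rigid for $([\bar A\ \ a]_{I_x},[\bar B\ \ b]_{J_y})$ for every $(x,y)\in\hat E$, then the embedding is forcing.*

**Proof.** Put $k=r+d$ and $(U^0,V^0)=W_\tau(0)$, and evaluate all configuration vectors at $t=0$. The rows of $V^0_{J_0}$ span $\mathbb R^r\times\{0\}$, and the $l_y$ span $\mathbb R^d$. So $V^0$ has rank $k$, and so does $U^0$.

Let $X$ be a completion of rank at most $k$ near $X_\tau(0)$. By (1), $X=UV^\top$ with $(U,V)$ near $(U^0,V^0)$. Set
$$
\delta:=\max_{(x,y)\in\hat E}\|(X-M)_{I_xJ_y}\|_F ,
$$
which tends to zero as $X\to X_\tau(0)$. We claim that, for every $x$, there are a matrix $C_x$ and a vector $a'_x$ with
$$
U_{I_x}=[\bar A_{I_x}\ \ a'_x]\,C_x+O(\delta),\qquad a_x'\to a_{I_x}\ \text{ as }X\to X_\tau(0). \tag{4}
$$

Let $J$ be the union of the $J_y$ with $(x,y)\in\hat E$. Let $\Pi$ project onto the orthogonal complement of the range of $\bar A_{I_x}$. Then
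$$
\Pi U_{I_x}V_J^\top=\Pi(X-M)_{I_xJ}=O(\delta). \tag{5}
$$

**Case 1:** $x=0$. Here $V^0_J$ has rank $k$, so (5) gives $\Pi U_{I_0}=O(\delta)$. Thus (4) holds with $a'_0=a_{I_0}$.

**Case 2:** $x\ne0$. By tightness, the row space of $V^0_J$ is $\mathbb R^r\times p_x^\perp$. So the $(k-1)$-st singular value of $V_J$ is bounded below. A unit eigenvector $w$ for the least eigenvalue of $V_J^\top V_J$ can be chosen to tend to $(0,p_x)/\|p_x\|$. Now (5) gives $\Pi U_{I_x}(I-ww^\top)=O(\delta)$, that is,
$$
U_{I_x}=(I-\Pi)U_{I_x}(I-ww^\top)+(U_{I_x}w)w^\top+O(\delta).
$$
Thus (4) holds with $a_x'=U_{I_x}w/(\tau\|p_x\|)$.

In the same way, $V_{J_y}=[\bar B_{J_y}\ \ b_y']C_y'+O(\delta)$ with $b'_y\to b_{J_y}$. Multiply the two expansions for $(x,y)\in\hat E$. Every term except the product of the two errors lies in
$$
\mathcal T':=\mathcal T([\bar A_{I_x}\ \ a_x'],[\bar B_{J_y}\ \ b_y']),
$$
and so does $M_{I_xJ_y}$. Hence $(X-M)_{I_xJ_y}=T+O(\delta^2)$ with $T\in\mathcal T'$.

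Since $X$ is a completion, $\mathcal P_\Omega T=O(\delta^2)$. By rigidity and the continuity of $\mathcal T$, the map $\mathcal P_\Omega$ is uniformly injective on $\mathcal T'$, so $T=O(\delta^2)$. We obtain $\delta=O(\delta^2)$, which forces $\delta=0$ when $X$ is close enough to $X_\tau(0)$. ∎

### 3.3 Random sampling sets

It remains to find rigid blocks and empty blocks in prescribed positions.

**Lemma 3.3.** *Let $q\le q_0<1$ and $\lambda:=qm\to\infty$. Let $h\to\infty$ with $h^2\log h=o(\log\lambda)$, and let $H\subseteq\{1,\dots,h\}^2$ be prescribed. With high probability there are disjoint nonempty row sets $R_1,\dots,R_h$ and disjoint nonempty column sets $C_1,\dots,C_h$ such that the graph induced by $\Omega$ on $R_x\cup C_y$ is connected for $(x,y)\in H$ and has no edges otherwise.*

**Proof.** Put $w=\lceil6\log(h+2)/q\rceil$ and $\sigma=(h+2)w$. Then $qh\sigma=o(\log\lambda)$. For large $m$ it follows that
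$$
h\sigma\le m\,\frac{\log\lambda}{\lambda}\le m,\qquad (1-q)^{h\sigma}\ge e^{-qh\sigma/(1-q_0)}\ge\lambda^{-1/2}.
$$

*Empty blocks.* Fix disjoint row sets $R_x$ of size $\sigma$, and $h$ disjoint pools of $\lfloor n/h\rfloor$ columns. Call a column of the $y$-th pool eligible if it has no observed entry in any $R_x$ with $(x,y)\notin H$. The number of eligible columns in a pool is binomial with mean at least $\xi:=\lfloor n/h\rfloor\lambda^{-1/2}$, and $\xi/(h\sigma)\to\infty$. By Chebyshev's inequality, every pool has $\sigma$ eligible columns, except with probability at most $4h/\xi\to0$. Let $C_y$ consist of the first $\sigma$ of them.

*No large holes.* This selection does not inspect the entries of $R_x\times C_y$ for $(x,y)\in H$. The probability that one of these blocks contains an unobserved $w\times w$ submatrix is therefore at most
$$
h^2\binom\sigma w^2e^{-qw^2}\le h^2\big(e^2(h+2)^{-4}\big)^w\to0 .
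$$
Assume that none does.

*Connected blocks.* We now delete vertices and charge each deletion to a pair of $H$. We maintain the following invariant. The rows charged to $(x,y)$ have no neighbor in the current $C_y$, and there are fewer than $w$ of them; the same holds with rows and columns exchanged. Each set then keeps at least $\sigma-hw=2w$ elements.

Suppose that the current graph of some $(x,y)\in H$ is disconnected. Split its vertices into nonempty parts $R'\cup C'$ and $R''\cup C''$ with no edges between them and $|R''|\ge|R'|$. Then $|R''|\ge w$, so $|C'|<w$ and $|C''|\ge w$. Delete $R'\cup C'$ and charge it to $(x,y)$.

The rows charged to this pair so far have no neighbor in $C''$, so there are fewer than $w$ of them. The charged columns have no neighbor in $R''$, so the same bound holds for them. The invariant is preserved. Each step deletes a vertex, so the process stops, and all required graphs are then connected. ∎

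## 4 KL exponents of $\Psi$ and $\Theta_\rho$

In this section $r\ge1$ and $q_0<1$ are fixed, and $q\le q_0$. Each high-probability event depends only on $\Omega$, so the conclusions hold simultaneously for all generic $M$ and all $\nu,\mu>0$. Lemma 2.1 transfers them to $\Psi$ and $\Theta_\rho$.

### 4.1 Three or more redundant columns

**Theorem 4.1.** *Suppose that $qm\to\infty$, and put $N_m=2^{(\log qm)^{1/3}}$. For each fixed $d\ge3$, we have $\beta_d\ge N_m$ with high probability. Consequently, with high probability,*
$$
\alpha_d\ge1-1/N_m\qquad\text{for all }d\ge3 .
$$
*If $q\in(0,1)$ is constant, then $N_m$ can be replaced by $m^c$ for some $c=c(q)>0$.*

**Proof.** Take the configuration of Lemma 3.2 with $L=\lceil(\log qm)^{1/3}\rceil$. Replace each index, including $0$, by $r+1$ copies, and let $H$ consist of all pairs of copies of pairs in $\hat E$. Lemma 3.3 applies with $h=(r+1)(3L+d+2)$. Let $I_x$ be the union of the row sets of the copies of $x$, and define $J_y$ likewise.

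Write $M=AB^\top$ with algebraically independent entries. Choose $a,b$ so that the entries of $[A\ \ a]$ and $[B\ \ b]$ are still algebraically independent. These matrices have the same column spaces as $[\bar A\ \ a]$ and $[\bar B\ \ b]$. By Lemma 2.3, every block of $\hat E$ is rigid, while the other blocks are unobserved. Propositions 3.2 and 3.1 give $\beta_d\ge2^{L+1}\ge N_m$. The bound on $\alpha_d$ follows from the case $d=3$ and (2).

Now let $q$ be constant. Put $\hat q=\min(q,1-q)$ and $L=\lfloor\log m/(7\log(1/\hat q))\rfloor$. We seek an embedding with $|I_0|=|J_0|=r$, all other sets singletons, and all blocks of $\hat E$ fully observed. Fix its $h'=r+3L+d+1$ rows. A column has a prescribed pattern on these rows with probability at least $\hat q^{h'}$, which exceeds $m^{-1/2}$ for large $m$. Searching $h'$ disjoint pools, we find all required columns except with probability at most $h'\exp(-\lfloor n/h'\rfloor m^{-1/2})\to0$. Proposition 3.1 gives $\beta_d\ge2^{L+1}\ge m^c$. ∎

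**Remark 4.1.** The proof also applies when $\mu=0$. So the exponent $3/4$ of [6, 9] does not extend to random completion. Penalties that vanish near $\bar W$, such as the usual incoherence regularizers, do not help. By (3), no Hölder error bound with a dimension-free exponent holds near $M$ for the completions of rank at most $r+3$.

### 4.2 At most two redundant columns under dense sampling

Write $g(U,V)=f(UV^\top)$ and $\varepsilon=\|\mathcal P_\Omega(UV^\top-M)\|_F$. The upper bounds need only the following deterministic condition.

**Assumption 4.1.** Any set of at most $2r+2$ columns is fully observed in at least $r$ rows, and the same holds with rows and columns exchanged.

Under this assumption, the redundant columns can be separated from the others. We use the maximal volume principle [7].

**Lemma 4.1.** *Suppose that Assumption 4.1 holds and $d\le2$. For $(U,V)$ near $\bar W$ there is a matrix $G$ near the identity such that $UG=[A\ \ u]$ and $VG^{-\top}=[B\ \ v]$ satisfy*
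$$
\|A-A_*\|_F+\|B-B_*\|_F+\|\mathcal P_\Omega(uv^\top)\|_F=O(\varepsilon)
$$
*for some $A_*,B_*$ with $r$ columns and $A_*B_*^\top=M$.*

**Proof.** Let $X=UV^\top$. The matrix $X-M$ has rank at most $2r+2$. Among its columns, choose a basis of its range with maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Let $I$ be a set of $r$ rows in which the chosen columns are fully observed. Then $(X-M)_{I\cdot}=O(\varepsilon)$. Similarly, $(X-M)_{\cdot J}=O(\varepsilon)$ for some set $J$ of $r$ columns. There are finitely many choices of $I$ and $J$, so the estimates below are uniform.

Write $U=[A'\ \ u']$ and $V=[B'\ \ v']$, and put
$$
S=(A'_I)^{-1}u'_I,\qquad T=\big((B'+v'S^\top)_J\big)^{-1}v_J',\qquad
G=\begin{pmatrix}I_r&-S\\0&I_d\end{pmatrix}\begin{pmatrix}I_r&0\\T^\top&I_d\end{pmatrix}.
$$
Then $G$ is near the identity, $u_I=0$ and $v_J=0$. It follows that
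$$
A=X_{\cdot J}X_{IJ}^{-1}A_I,\qquad B^\top=A_I^{-1}X_{I\cdot}.
$$
Define $A_*,B_*$ by replacing $X$ with $M$ on the right-hand sides. They are within $O(\varepsilon)$ of $A,B$, and $A_*B_*^\top=M_{\cdot J}M_{IJ}^{-1}M_{I\cdot}=M$. Finally, $uv^\top=(X-M)-(AB^\top-M)$ gives the remaining estimate. ∎

**Theorem 4.2.** *Suppose that $q^{2r+2}m/\log n\to\infty$. With high probability,*
$$
\beta_0=2,\quad\beta_1=4,\quad\beta_2=6,\qquad\alpha_0=\tfrac12,\quad\alpha_1=\tfrac34,\quad\alpha_2\ge\tfrac56 .
$$

**Proof.** We begin with the lower bounds. The smooth nonnegative function $F_r$ is $O({\rm dist}(\cdot,\mathcal Z_r)^2)$ near $\bar W$ and is not identically zero there. So $\beta_0\ge2$.

For $d=1,2$, embed the configuration of Lemma 3.1 with fully observed blocks, as at the end of the proof of Theorem 4.1. Only $r+d+1$ columns are needed. Each required pattern has probability at least $q^{r+3}(1-q_0)^3$, and $nq^{r+3}\ge mq^{2r+2}\to\infty$. So the embedding exists with high probability, and $\beta_d\ge2d+2$.

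By (2), it remains to prove $\alpha_0\le\frac12$, $\alpha_1\le\frac34$ and $\beta_2\le6$. By the Chernoff bound, Assumption 4.1 fails with probability at most $2n^{2r+2}\exp(-q^{2r+2}m/8)\to0$. We may therefore use Lemma 4.1.

Put $R=\mathcal P_\Omega(UV^\top-M)$ and $D=U^\top U-V^\top V$. The gradient $\nabla g=(RV,R^\top U)$ is orthogonal to $(UD,-VD)$, because $D$ is symmetric. Hence
$$
\|\nabla F_k\|^2=\nu^2\|\nabla g\|^2+\mu^2\,{\rm tr}\big(D^2(U^\top U+V^\top V)\big). \tag{6}
$$
Since $U^\top U+V^\top V\succeq\pm D$, evaluating the trace in an eigenbasis of $D$ shows that it is at least $k^{-1/2}\|D\|_F^3$. For $d=0$ it is at least $c\|D\|_F^2$ near $\bar W$.

The change of variables by $G$ alters $\|\nabla g\|$ by a bounded factor. At $([A\ \ u],[B\ \ v])$, the derivative of $g$ along $\Delta=([A-A_*\ \ \dot u],[B-B_*\ \ \dot v])$ is
$$
\varepsilon^2+\langle R,(A-A_*)(B-B_*)^\top\rangle+\langle R,\dot uv^\top+u\dot v^\top-uv^\top\rangle . \tag{7}
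$$
Its middle term is $O(\varepsilon^3)$. In bounding $\|\nabla g\|$ we may assume that $\varepsilon>0$.

**Case 1:** $d=0$. The last term of (7) is absent and $\|\Delta\|=O(\varepsilon)$. So $\|\nabla g\|\ge c\varepsilon$, and (6) gives $\alpha_0\le\frac12$.

**Case 2:** $d=1$. For a constant $K>0$, let $\chi(z)$ be the projection of $\frac12-\frac z{2K}$ onto $[0,1]$. Set
$$
\dot u_i=\chi\Big(\log\frac{|u_i|}{\sqrt\varepsilon}\Big)u_i,\qquad \dot v_j=\chi\Big(\log\frac{|v_j|}{\sqrt\varepsilon}\Big)v_j,
$$
with the value zero at zero entries. These numbers are at most $e^K\sqrt\varepsilon$ in absolute value.

For $(i,j)\in\Omega$, the ratio $z=|u_iv_j|/\varepsilon$ is bounded by Lemma 4.1. Since $\chi(s)+\chi(-s)=1$ and $\chi$ is $\frac1{2K}$-Lipschitz,
$$
|\dot u_iv_j+u_i\dot v_j-u_iv_j|\le\varepsilon\,\frac{z|\log z|}{2K}.
$$
Fix $K$ so large that the last term of (7) is at most $\varepsilon^2/2$ in absolute value. As $\|\Delta\|=O(\sqrt\varepsilon)$, we get $\|\nabla g\|\ge c\varepsilon^{3/2}$. Then (6) gives $\alpha_1\le\frac34$.

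**Case 3:** $d=2$. The rows $u_i,v_j\in\mathbb R^2$ are bounded and satisfy $\langle u_i,v_j\rangle=O(\varepsilon)$ on $\Omega$. Let $\delta=\varepsilon^{1/3}$, and replace every row of norm at most $\delta$ by zero.

On each edge of $\Omega$ between remaining rows, the lines $\mathbb Ru_i$ and $v_j^\perp$ make an angle $O(\varepsilon/\delta^2)=O(\delta)$. So, within a connected component of the remaining graph, all these lines are within $O(\delta)$ of one line. Project the $u_i$ onto that line and the $v_j$ onto its orthogonal complement.

All observed inner products are now zero, and each row has moved by $O(\delta)$. Replace $A,B$ by $A_*,B_*$ and undo $G$. We obtain $W'$ with $g(W')=0$ and $\|W'-W\|=O(\delta)$. By Lemma 2.2,
$$
{\rm dist}(W',\mathcal Z_k)\le\sqrt2\,\eta(W')=O\big(\|D\|_F^{1/2}+\delta\big).
$$
Thus ${\rm dist}(W,\mathcal Z_k)=O(F_k(W)^{1/6})$, and $\beta_2\le6$. ∎

### 4.3 One redundant column under sparse sampling

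The density assumption of Theorem 4.2 cannot be dropped, even for rank one and factors of width two.

**Theorem 4.3.** *Let $r=1$, $m=n$ and $q=n^{-\gamma}$ with $\frac23<\gamma<1$. Then $\alpha_1\to1$ in probability.*

**Proof.** Fix $\alpha\in(\frac12,1)$ and $L$ with $\alpha<1-2^{-L-1}$. We show that, with high probability, $\alpha$ is not a KL exponent of $F_2$ at $\bar W$.

Write the rows of $U$ and $V$ as $\bar A_ip_i^\top$ and $\bar B_jl_j^\top$ with $p_i,l_j\in\mathbb R^2$. Then
$$
(UV^\top-M)_{ij}=M_{ij}(\langle p_i,l_j\rangle-1).
$$
An observed entry thus asks the point $p_i$ to lie on the line $\langle\cdot,l_j\rangle=1$. At $\bar W$ all $p_i$ and $l_j$ equal $e_1$.

*Step 1: a subgraph of $\Omega$.* Take the planar configuration of Lemma 3.2, and replace each edge of its incidence graph by a path of odd length $\ell$. Every subgraph of the result has at most $1+|E|/\ell$ edges per vertex. Fix $\ell$ so that this ratio is below $1/\gamma$. By the second moment method [8, Section 3.1], the number of copies in $\Omega$, divided by its mean, tends to one in probability.

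The expected number of copies in which two vertices are joined by an additional path of length at most three is smaller than that mean by a factor $O(q+nq^2+n^2q^3)=o(1)$. So with high probability there is an induced copy such that each outside vertex has at most one neighbor in it, and no two of its outside neighbors are adjacent.

*Step 2: placing the configuration near $\bar W$.* At $t=0$, add a new point $p_*$ lying on a new line $l_*$. Add also the lines joining $p_*$ to the old points, and the points where $l_*$ meets the old lines. Choose homogeneous coordinates in which $p_*=(1,0,0)$, $l_*=(0,0,1)$, all points have the form $(1,\xi,\zeta)$, and all lines have the form $(\zeta',\xi',1)$. For small $\tau>0$, map them to
$$
p=(1+\tau^2\zeta,\ \tau\xi),\qquad l=\frac{(1,\ \tau\xi')}{1-\tau^2\zeta'} .
$$
Then $\langle p,l\rangle-1=\tau^2(\zeta'+\xi\xi'+\zeta)/(1-\tau^2\zeta')$. So incidences are preserved, and all vectors are within $O(\tau)$ of $e_1$.

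Let $z$ collect the old points and lines, with value $z^0$ at $t=0$, and put $\Phi(z)=(\langle p_x,l_y\rangle-1)_{(x,y)\in E}$. By Lemma 3.2, $\|\Phi\|^2$ has no growth order below $2^{L+1}$ at $z^0$, so it does not have KL exponent $\alpha$ there. Hence there is a sequence $z\to z^0$ with
$$
\varepsilon:=\|\Phi(z)\|>0,\qquad\|\Phi'(z)^\top\Phi(z)\|=o(\varepsilon^{2\alpha}).
$$

The left kernel of $\Phi'(z^0)$ has dimension at most one. To see this, list $\mathsf O,\mathsf H,\mathsf V,\mathsf w,\mathsf K,\mathsf d,\mathsf e,\mathsf h_0$, followed by $\mathsf A_i,\mathsf B_i,\mathsf v_i,\mathsf s_i,\mathsf C_i,\mathsf h_{i+1}$ for $i=0,\dots,L-1$. Apart from the incidence $(\mathsf O,\mathsf h_L)$, each element has at most two earlier neighbors, and their vectors are linearly independent. By backward induction, a left kernel vector that vanishes at $(\mathsf O,\mathsf h_L)$ is zero.

*Step 3: passing to the subdivision.* Along the path replacing $(x,y)$, repeat $p_x$ and $l_y$ alternately. This defines $\tilde z$, and we let $\tilde\Phi$ be the residual map of the subdivided graph. A left kernel vector of $\tilde\Phi'(\tilde z^0)$ alternates in sign along each path, so this kernel also has dimension at most one.

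Let $\omega$ equal $\pm\Phi_{xy}(z)/\varepsilon$ alternately along each path, starting and ending with the plus sign. Then
$$
\|\omega\|^2=\ell,\qquad\langle\omega,\tilde\Phi(\tilde z)\rangle=\varepsilon,\qquad\|\tilde\Phi'(\tilde z)^\top\omega\|=o(\varepsilon^{2\alpha-1}).
$$
Along a subsequence, $\omega$ converges to a vector $\omega^0$ that spans the left kernel.

Let $\Lambda$ be the diagonal matrix of the weights $M_{ij}^2$ on the copy from Step 1. Since $\langle\omega^0,\Lambda^{-1}\omega^0\rangle>0$, the matrix $[\tilde\Phi'(\tilde z^0)\ \ \Lambda^{-1}\omega^0]$ is surjective. So there are a vector $\Delta$ and a scalar $s$, both $O(\varepsilon)$, with
$$
\tilde\Phi(\tilde z)+\tilde\Phi'(\tilde z)\Delta=s\Lambda^{-1}\omega .
$$
Pairing with $\omega$ shows that $s$ has exact order $\varepsilon$. At $\tilde z+\Delta$ we have $\Lambda\tilde\Phi=s\omega+O(\varepsilon^2)$. There the loss $\frac12\langle\tilde\Phi,\Lambda\tilde\Phi\rangle$ has exact order $\varepsilon^2$, and its gradient is $o(\varepsilon^{2\alpha})$.

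*Step 4: the other rows and columns.* Assign $\tilde z+\Delta$ to the copy. Give each outside neighbor of a point the line joining that point to $p_*$. Give each outside neighbor of a line the intersection of that line with $l_*$. Give all remaining vertices $p_*$ or $l_*$. By Step 1, every observed entry outside the copy is fitted exactly. So $g$ has exact order $\varepsilon^2$ and $\nabla g=o(\varepsilon^{2\alpha})$.

The resulting factors converge to factors of rank two within $O(\tau)$ of $\bar W$. Balancing them by Lemma 2.2 therefore multiplies $U$ and $V$ on the right by bounded matrices, and both estimates persist. At the balanced pairs $F_2=\nu g$ and $\nabla F_2=\nu\nabla g$, so $\|\nabla F_2\|=o(F_2^\alpha)$. Since $\tau$ is arbitrarily small, the proof is complete. ∎

## 5 Consequences for descent methods

Gradient descent with a small step and the proximal alternating linearized method of [3], applied to $F_k$, satisfy
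$$
F_k(W^{j+1})+c\,\|W^{j+1}-W^j\|^2\le F_k(W^j) \tag{8}
$$
for some $c>0$. The latter method applied to $\Psi$ also satisfies (8) as long as the set of nonzero columns does not change. With KL exponent $3/4$, such methods come within distance $\epsilon$ of the solution set in $O(\epsilon^{-2})$ steps [1, 3]. A large growth order gives a lower bound on an open set of starting points.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, fix $d\ge3$ and $s>0$, and let $k=r+d$. With high probability there is an open set $\mathcal O$, with $\bar W$ in its closure, that has the following property. Every sequence satisfying (8) and starting at $W^0\in\mathcal O$ needs at least $\frac c4\epsilon^{-s}$ steps to halve the distance $\epsilon={\rm dist}(W^0,\mathcal Z_k)$.*

**Proof.** Let $\mathcal O=\{W\mid F_k(W)<{\rm dist}(W,\mathcal Z_k)^{s+2}\}$. With high probability $\beta_d>s+2$, so this open set has $\bar W$ in its closure. By (8) and the Cauchy–Schwarz inequality,
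$$
\|W^j-W^0\|^2\le jF_k(W^0)/c\le j\epsilon^{s+2}/c .
$$
Halving the distance requires the left side to be at least $\epsilon^2/4$. ∎

## 6 Conclusions

For randomly sampled entries of a generic matrix, the number of redundant columns matters. Three of them push the KL exponent of $\Psi$ and $\Theta_\rho$ to $1$ throughout the usual range of sampling rates. Under dense sampling, the growth orders for fewer redundant columns are exactly $2$, $4$ and $6$. Removing redundant columns therefore improves the exponent more for completion than for sensing.

Several questions remain open. For $d=2$ under dense sampling we have determined the growth order, but only the lower bound $5/6$ for the KL exponent. Under sparse sampling with $r\ge2$, we do not know $\alpha_1$ or $\alpha_2$. Our results are asymptotic for fixed rank, and they do not estimate how often a particular initialization meets the slow region of Corollary 5.1.
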